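\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs,mdframed,xspace}
\usepackage[hidelinks]{hyperref}

\newcommand{\tool}{\textsc{Shade}\xspace}
\newcommand{\proofee}{$\mathit{Proo}\varphi$\xspace}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Greedy}{\textsc{Greedy}}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\prof}{profit}
\DeclareMathOperator{\surp}{surplus}

\title{Shade: A Truthful ZKP Market Mechanism for Provers of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Markets for zero-knowledge proofs (ZKPs) match small users with provers that may be as large as the whole market. The \proofee auction of Wang et al.\ is budget balanced and truthful in fees and unit costs. However, its provers can gain by misreporting capacities or splitting identities, and its welfare can be zero.

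We give \tool, a randomized prior-free mechanism for single-task users and provers with nondecreasing marginal costs. For every outcome of its coins, it is budget balanced and truthful in fees, costs, capacities and the number of prover identities. For arbitrary capacities, its expected welfare is at least $1/21$ of the optimum without the highest-value user. With other parameters, it obtains a fraction $\alpha^*-\varepsilon$ of the optimum without the $O(\varepsilon^{-3}\log(1/\varepsilon))$ highest-value users. The constant $\alpha^*$ is optimal among truthful, individually rational, budget-balanced mechanisms, whatever fixed number of users is omitted. We prove $0.3\le\alpha^*<0.379$. Both guarantees survive a best-responding coalition of provers. They assume that provers do not control user bids, and we show that no mechanism with a guarantee of this kind removes the incentive to do so.
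\end{abstract}

\section{Introduction}

Generating a zero-knowledge proof (ZKP) is expensive, so applications such as ZK-Rollups buy proofs from specialized provers. The two sides of the resulting market differ in scale. A user may need one proof, while one operator of a GPU cluster may be able to serve every user. Moreover, the auctioneer cannot observe a prover's capacity, or tell whether several provers have the same owner.

Wang et al.~\cite{proofee} formalized this market and proposed \proofee, a variant of McAfee's trade reduction~\cite{mcafee}. Their main result is that \proofee is budget balanced, truthful for users, and truthful for provers in their unit costs. They show by example that provers can profit by understating capacity or splitting into several identities. They leave efficiency with large capacities open and suspect that it is poor. Indeed it can vanish. Suppose that $k$ users have value $2$, all others have value $0$, and every prover has capacity $k$ and unit cost $1$. Then \proofee discards the only feasible prover and has welfare $0$, while the optimum is $k$. The multi-unit double auction MUDA~\cite{muda} does elicit capacities, but its welfare bound is vacuous when one prover can supply a constant fraction of the efficient trades.

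\parhead{This work}
We present \tool, which keeps the three guarantees of \proofee, removes both manipulations, and has a welfare guarantee that does not depend on capacities. When no small set of users carries much of the welfare, its ratio approaches the best possible one.

\subsection{ZKP Market Model and Main Result}

Each user has one task and a private value. Each prover has a private capacity and private nondecreasing marginal costs; constant marginal costs give the model of~\cite{proofee}. The welfare $\SW$ is the value of the served tasks minus the cost of proving them, also called the gains from trade. We write $\OPT_{-T}$ for the optimal welfare after the $T$ highest-value users are removed. At least one user must be removed for any positive ratio to be possible (Remark~\ref{rem:one}). No prover is removed.

\begin{theorem}\label{thm:main}
Consider markets with single-task users and any number of provers with nondecreasing marginal costs and arbitrary capacities, in which provers do not control user bids. There is a constant $\alpha^*$ with
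\[
\frac3{10}\le\alpha^*\le\frac{6}{6+\pi^2}<0.379
\]
for which the following hold.
\begin{enumerate}
\item[(a)] For every outcome of its coins, \tool is budget balanced, individually rational and truthful for users. No prover gains from any combination of misreporting costs, misreporting capacity and using several prover identities.
\item[(b)] One choice of parameters gives $\E[\SW]\ge\OPT_{-1}/21$ in every market. For each $\varepsilon\in(0,1/4)$, another gives $\E[\SW]\ge(\alpha^*-\varepsilon)\OPT_{-T}$ in every market, with $T=O(\varepsilon^{-3}\log(1/\varepsilon))$.
\item[(c)] For any coalition of provers, one truthful merged bid is a dominant strategy. If the others are truthful, merging changes neither the welfare nor the utility of any outside user or prover, and (b) holds under every best response of the coalition.
\item[(d)] For no $\alpha>\alpha^*$ and no fixed $T$ does a truthful, individually rational, budget-balanced mechanism guarantee $\E[\SW]\ge\alpha\OPT_{-T}$. This holds even with one prover of known capacity and constant marginal cost, and with all constraints imposed only in expectation.
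\end{enumerate}
\end{theorem}

\subsection{Our Core Market Mechanism: \tool}

The auctioneer announces a \emph{schedule} $r_1\ge r_2\ge\dots\ge r_L>0$, where $r_q$ is the most it will pay for a $q$-th proof, and buys proofs in a VCG auction against this schedule. The schedule depends only on user bids, which settles the provers' incentives.

The difficulty is to choose the schedule. A lone prover who supplies $q$ proofs collects all of $r_1+\dots+r_q$, and the users must cover this sum. Announcing the users' demand curve is efficient but runs a deficit. We instead shade each $r_q$ down to the lowest level that still meets a welfare target. To pay the bill, we charge different prices in different random groups of users: high prices raise the money, and low prices produce the welfare.

The parameters are an integer $K\ge4$ and a probability $\lambda$. Put
\[
m=K^2+K,\quad \tau=\lceil4K\ln K\rceil,\quad \beta=\frac{(1-1/K)^2}{m+3},\quad T=\Big\lceil\frac{2\tau}{\beta}\Big\rceil,\quad J=\lceil\log_2T\rceil .
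\]
User bids are $f_1\ge f_2\ge\cdots$. Missing bids count as $0$, and ties are broken by a fixed order on identities.

\begin{mdframed}[frametitle={Core Mechanism of \tool},frametitlealignment=\centering]
Run the top branch with probability $\lambda$, and the sampling branch otherwise.
\begin{itemize}
\item \emph{Top branch.} Draw $w$ uniformly from $\{1,2,4,\dots,2^{J-1}\}$. If $f_{w+1}=0$, there is no trade. Otherwise the schedule consists of $w$ copies of $f_{w+1}$. If $q$ proofs are bought, serve the $q$ highest bidders.
\item \emph{Sampling branch.} Independently place each user in a sample, with weight $1-1/K$, or in one of $m+2$ groups, with weight $1$ each. Delete the $\tau$ highest sample bids, and let $v_1\ge\dots\ge v_d$ be the remaining positive ones. There is no trade unless $d\ge1$ and the following \emph{test} passes: in every group and for every $x\le d$, the $x$-th highest bid is at least $v_x$. From $v$ alone, compute a schedule and, for each $q$, quotas $k_1+\dots+k_{m+2}=q$ (Section~\ref{sec:schedule}). If $q$ proofs are bought, serve the $k_g$ highest bidders of each group $g$.
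\item \emph{Provers.} Buy proofs in a VCG auction against the schedule (Section~\ref{sec:incentives}).
\item \emph{Users.} A served user pays the infimum of the bids with which it would be served, given the coins and the other bids. Other users pay nothing.
\end{itemize}
\end{mdframed}

\begin{example}
For a toy instance, take four groups, each containing one user of value $6$ and one of value $3$. Let the target be the optimal welfare of three such groups. The procedure of Section~\ref{sec:schedule} returns the schedule $(6,6,6,3,1.5)$. A lone prover with unit cost $1$ and ample capacity supplies five proofs and is paid $22.5$. Three groups sell one task at price $6$ and the fourth sells two at price $3$, which raises $24$. A single price that sells five tasks would raise at most $15$.
\end{example}

\subsection{Implementing \tool in an Open ZKP Market}

Capacity misreports and prover Sybils need no system-level defense in \tool, and even a cartel of all provers gains only at the auctioneer's expense. Two threats listed in~\cite{proofee} remain: a prover may submit fake user bids, or collude with users. Proposition~\ref{prop:fake} shows that neither can be ruled out together with any positive capacity-independent welfare guarantee.

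\section{Related Work}

\parhead{Mechanisms for ZKP markets}
The closest work is~\cite{proofee}, whose model and threats we adopt. Garimidi, Neuder and Roughgarden~\cite{gnr} study procurement rules that spread work over several provers, and Bahrani, Neuder and Weinberg~\cite{bnw} study procurement in the presence of adversaries. Both concern the purchase of work, whereas we must also finance the purchase from strategic users.

\parhead{Prior-free double auctions}
Let $k$ be the number of efficient trades. McAfee~\cite{mcafee} obtains a $1-1/k$ fraction of the optimum for single-unit traders. Huang et al.~\cite{huang} allow several units, with public quantities. MUDA~\cite{muda} is truthful for multi-unit traders on both sides and obtains $1-O(M\sqrt{\ln k/k})$ when each trader has at most $M$ units. The clock auction of Loertscher and Mezzetti~\cite{lm} is asymptotically efficient under distributional conditions. Blumrosen and Dobzinski~\cite{bd} approximate total value including the sellers' endowments, which gives no bound on gains from trade. Table~\ref{tab:comparison} summarizes the comparison. When all provers are small and act independently, the ratios of~\cite{mcafee,muda} tend to $1$ and are better than ours.

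\begin{table}[tb]
\centering\footnotesize
\caption{Prior-free, budget-balanced mechanisms.}\label{tab:comparison}
\begin{tabular}{llll}
\toprule
\textbf{Mechanism} & \textbf{Capacity} & \textbf{Prover Sybils} & \textbf{Welfare}\\
\midrule
McAfee & one unit & not addressed & $(1-1/k)\OPT$\\
MUDA & truthful & not addressed & $(1-O(M\sqrt{\ln k/k}))\OPT$\\
\proofee & manipulable & can be profitable & can be zero\\
\tool & truthful & never profitable & $\OPT_{-1}/21$ or $(\alpha^*-\varepsilon)\OPT_{-T}$\\
\bottomrule
\end{tabular}
\end{table}

\parhead{Bayesian trade and regulation}
With independent priors on both sides, a constant fraction of the optimal gains from trade is achievable~\cite{dmsw}. The tight fraction is $1/2$, both in bilateral trade~\cite{lqrw} and in additive multidimensional markets~\cite{bcwwx}. These results average over the sellers' costs, while ours hold for every cost. Paying a monopolist the area under the demand curve is the subsidized scheme of Loeb and Magat~\cite{loeb}, and Baron and Myerson~\cite{bm} treat the Bayesian problem. Bergemann, Heumann and Morris~\cite{bhm} obtain prior-free guarantees by paying a supplier a share of a known buyer surplus.

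\parhead{Techniques}
We use VCG payments~\cite{vickrey,clarke,groves} and critical-bid payments~\cite{myerson}. That VCG resists false names when surplus is submodular is due to Yokoo et al.~\cite{yokoo}. Pricing from a random sample comes from Goldberg et al.~\cite{ghksw}, and comparing a sample with its complement on all prefixes is in the spirit of Feige et al.~\cite{ffhk}. Our contribution is the schedule, its truthful financing in finite markets, and the proof that it is optimal.

\section{Model}

\subsection{ZKP Market}

\parhead{Roles}
There are $n$ users with values $f_1\ge\dots\ge f_n\ge0$, and we set $f_i=0$ for $i>n$. A prover's type, and likewise its bid, is a finite nondecreasing list of nonnegative marginal costs. The length of the list is its capacity. The type $(s,p)$ of~\cite{proofee} is the list of $s$ copies of $p$. A trusted auctioneer runs one round, in which each served task is assigned to one prover.

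\parhead{Utilities}
Utilities are quasilinear. Promising a proof that one cannot deliver has infinite cost; this models the collateral used in~\cite{proofee}.

\parhead{Benchmark}
Let $c_1\le c_2\le\cdots$ be the pooled marginal costs of all provers, padded with $\infty$. Writing $z^+=\max\{z,0\}$, for every $c\ge0$ we have
\begin{equation}\label{eq:opt}
\OPT_{-T}=\sum_{t\ge1}(f_{t+T}-c_t)^+\ \le\ \sum_{i>T}(f_i-c)^++\sum_{t\ge1}(c-c_t)^+ .
\end{equation}
The optimum $\OPT=\OPT_{-0}$ exceeds $\OPT_{-T}$ by at most $T$ times the gain from the best single trade.

\subsection{Threat Model}

A user has one identity and may misreport its value. A prover, or a coalition of provers with side payments, may submit any finite set of prover bids and divide the assigned work among its members. Control of user bids by provers is considered only in Section~\ref{sec:fake}.

\subsection{Desiderata}

\begin{definition}[BB, IR and UDSIC]
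A mechanism is \emph{budget balanced} (BB) if user payments cover the payments to provers. It is \emph{individually rational} (IR) if truthful participants have nonnegative utility. It is \emph{UDSIC} if truthful bidding is a dominant strategy for each user.
\end{definition}

\begin{definition}[Full PDSIC]
A mechanism is \emph{fully PDSIC} if, whatever the others bid, no finite set of prover bids gives a prover more utility than its true list submitted under one identity.
\end{definition}

\begin{definition}[Cartel neutrality]
A mechanism is \emph{cartel neutral} if every coalition of provers maximizes its joint utility, whatever the others bid, by submitting the merger of its true lists as one bid. In addition, when the others are truthful, the welfare and the utility of every outside user and prover must be the same as under separate truthful bids.
\end{definition}

\tool has these properties for every outcome of its coins. Our negative results apply to a much wider class. A mechanism is \emph{admissible} if, on markets with one prover of known capacity and constant marginal cost, it is BB, IR and truthful for all participants in expectation over its coins.

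\begin{remark}\label{rem:one}
No admissible mechanism guarantees a positive fraction of $\OPT$. Take one user of value $f$ and one unit of cost $c$, and let $\alpha$ be the infimum of the trade probability over $f>c$. By truthfulness and IR, each side has utility at least $\alpha(f-c)$. By BB, the trade probability is then at least $2\alpha$ whenever $f>c$. Hence $\alpha=0$.
\end{remark}

\section{Core Mechanism of \tool}

We first complete the description of the mechanism and then prove Theorem~\ref{thm:main}(a). The longer proofs are in Appendix~\ref{sec:proofs}.

\subsection{The Schedule and the Quotas}\label{sec:schedule}

A \emph{curve} is a sequence $v_1\ge\dots\ge v_d>0$. Put $W_x=v_1+\dots+v_x$ and
\[
G(c)=\sum_x(v_x-c)^+=\max_{0\le x\le d}(W_x-xc),\qquad \Pi(c)=\max_{0\le x\le d}x(v_x-c),
\]
where terms with $x=0$ are zero. These are the optimal welfare and the monopoly profit at unit cost $c$.

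A \emph{plan} is a vector $y\in\mathbb R_{\ge0}^d$. It stands for charging price $v_x$ in $y_x$ copies of the curve. Define
\begin{align*}
\load(y)&=\textstyle\sum_xy_x, & \size(y)&=\textstyle\sum_xx\,y_x,\\
\rev(y)&=\textstyle\sum_xx\,v_xy_x, & \val(y)&=\textstyle\sum_xW_xy_x,\\
\prof_c(y)&=\rev(y)-c\size(y), & \surp_c(y)&=\val(y)-c\size(y).
\end{align*}
We write $e_x$ for the $x$-th unit vector. Every plan satisfies
\begin{equation}\label{eq:basic}
\prof_c(y)\le\surp_c(y)\le(v_1-c)\size(y).
\end{equation}

For integers $1\le h\le m$, the following procedure tries to obtain the optimal welfare of $h$ copies of the curve from $m$ copies.

\begin{mdframed}[frametitle={$\Greedy(v,m,h)$},frametitlealignment=\centering]
Set $P_0=V_0=0$, $y^{(0)}=0$ and $r_1=v_1$. For $q=1,2,\dots$, while $r_q>0$:
\begin{itemize}
\item Set $P_q=P_{q-1}+r_q$. Maximize $\val(y)$ over plans with $\load(y)\le m$, $\size(y)=q$ and $\rev(y)\ge P_q$. Let $V_q$ be the maximum and $y^{(q)}$ an optimal vertex.
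\item Step $q$ \emph{fails}, and the procedure aborts, if there is no such plan or if $V_q-qr_q<hG(r_q)$.
\item Otherwise set $r_{q+1}=\min\{c\ge0: V_q-qc\ge hG(c)\}$.
\end{itemize}
\end{mdframed}

Sizes are at most $md$, so the procedure stops within $md+1$ steps. It \emph{succeeds} if no step fails, and its schedule consists of the positive $r_q$. After a successful step $q$ we have $r_{q+1}\le r_q$. Since $G$ is convex, we also have
\begin{equation}\label{eq:greedy}
\begin{aligned}
V_q-qc&\ge hG(c)&&\text{for } r_{q+1}\le c\le r_q,\\
V_q-qc&<hG(c)&&\text{for } 0\le c<r_{q+1}.
\end{aligned}
\end{equation}
This holds for $q=0$ too, with $r_0=\infty$.

\tool uses the largest $h\le m$ for which $\Greedy(v,m,h)$ succeeds. The next definition, which also defines $\alpha^*$, governs how large that is.

\begin{definition}\label{def:support}
A curve \emph{supports} $\alpha$ if there are plans $y^c$ of load at most $1$, one for each $c\ge0$, such that $Q(c)=\size(y^c)$ is nonincreasing and
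\[
\surp_c(y^c)\ge\alpha G(c),\qquad \prof_c(y^c)\ge\int_c^\infty Q(z)\,dz\qquad\text{for all }c\ge0.
\]
We let $\alpha^*$ be the supremum of the numbers supported by every curve.
\end{definition}

The integral is the utility that truthfulness forces a mechanism to leave to a lone prover of cost $c$.

\begin{lemma}\label{lem:greedy}
If $v$ supports $\alpha\in[1/K,1]$ and $1\le h\le\alpha K(K-1)$, then $\Greedy(v,K^2+K,h)$ succeeds.
\end{lemma}

\begin{lemma}\label{lem:threetenths}
Every curve supports $3/10$.
\end{lemma}

Both are proved in Appendix~\ref{sec:proofs}. For $K\ge4$ they show that some $h$ succeeds, so \tool is well defined and need not know $\alpha^*$. Each vertex $y^{(q)}$ has at most three nonzero coordinates. The quotas for $q$ proofs are obtained by applying the next lemma to it.

\begin{lemma}\label{lem:round}
Let $y$ be a plan with load at most $m$, integer size $q$, and at most three nonzero coordinates. There are $k_1,\dots,k_{m+2}\in\{0,\dots,d\}$ with $\sum_gk_g=q$, $\sum_gk_gv_{k_g}\ge\rev(y)$ and $\sum_gW_{k_g}\ge\val(y)$.
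\end{lemma}

\begin{proof}
Let $n_x=\lceil\sum_{j\le x}jy_j\rceil-\lceil\sum_{j<x}jy_j\rceil$. The sequence $(n_x)$ has the same total as $(xy_x)$, and its prefix sums are at least as large. Both $v_x$ and $W_x/x$ are nonincreasing, so $\sum_xn_xv_x\ge\rev(y)$ and $\sum_xn_xW_x/x\ge\val(y)$.

We have $0\le n_x\le\lceil xy_x\rceil\le x\lceil y_x\rceil$. Split $n_x$ into $\lceil y_x\rceil$ quotas, each at most $x$. This uses $\sum_x\lceil y_x\rceil<m+3$ quotas; set any others to zero. A quota $1\le k\le x$ has $v_k\ge v_x$ and $W_k/k\ge W_x/x$, which gives both inequalities. \qed
\end{proof}

\subsection{Budget Balance and Incentives}\label{sec:incentives}

Fix a schedule $r_1\ge\dots\ge r_L>0$. Put $r_t=0$ for $t>L$ and $P_q=r_1+\dots+r_q$. No trade corresponds to $L=0$. For a set $B$ of prover bids with pooled costs $c^B_1\le c^B_2\le\cdots$, let
\[
R(B)=\max_{0\le q\le L}\Big(P_q-\sum_{t\le q}c^B_t\Big)=\sum_t(r_t-c^B_t)^+ .
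\]
The VCG auction takes the largest maximizing $q$ and buys the $q$ cheapest units. It pays bid $j$ the declared cost of its units plus $R(B)-R(B\setminus\{j\})$.

Let $N(z)=|\{t:r_t>z\}|$, and let $S_j(z)$ be the number of entries of bid $j$ that are at most $z$. Then $R(B)=\int_0^\infty\min\{N(z),\sum_{j\in B}S_j(z)\}\,dz$. Since $\min\{N(z),\cdot\}$ is concave and nondecreasing, $R$ is submodular and monotone. In particular, for every $C\subseteq B$,
\begin{equation}\label{eq:submod}
\sum_{j\in C}\big(R(B)-R(B\setminus\{j\})\big)\le R(B)-R(B\setminus C).
\end{equation}
In the next three propositions the coins are fixed arbitrarily.

\parhead{Budget balance}
We compare the payments on both sides with $P_q$.

\begin{proposition}\label{prop:bb}
\tool is BB.
\end{proposition}

\begin{proof}
By \eqref{eq:submod} with $C=B$, the provers receive at most $\sum_{t\le q}c^B_t+R(B)=P_q$.

In the top branch, a user is served only with a bid among the $w$ highest. For a served user, the $w$-th highest of the other bids is $f_{w+1}$. The users therefore pay at least $qf_{w+1}=P_q$.

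In the sampling branch, a user in group $g$ cannot affect $v$ or, provided the test passes, the schedule, $q$ or $k_g$. With any bid at which it is served, the test passes and that bid is among the $k_g$ highest of the group. Such a bid is at least $v_{k_g}$. By Lemma~\ref{lem:round}, the users pay at least $\sum_gk_gv_{k_g}\ge\rev(y^{(q)})\ge P_q$. \qed
\end{proof}

\parhead{User incentive compatibility}
The test can cancel the whole market, but raising a bid within a group never causes this.

\begin{proposition}\label{prop:udsic}
\tool is UDSIC and IR for users.
\end{proposition}

\begin{proof}
With critical-bid payments, it suffices to show that a served user remains served after raising its bid~\cite{myerson}. In the top branch, the raise changes neither $f_{w+1}$ nor $q$, and does not worsen the user's rank. In the sampling branch, a served user belongs to a group. After the raise the test still passes, the quotas are unchanged, and the user's rank in its group is no worse. \qed
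\end{proof}

\parhead{Prover incentive compatibility}
We treat single provers and coalitions together.

\begin{proposition}\label{prop:pdsic}
For any coalition of provers, submitting the merger of its true lists as one bid is a dominant strategy and yields nonnegative utility. In particular, \tool is fully PDSIC and IR for provers.
\end{proposition}

\begin{proof}
Prover bids do not affect the schedule. Let $O$ be the outsiders' bids, $C$ the coalition's bids, and $j^*$ its merged true list. By \eqref{eq:submod}, the coalition receives at most the declared cost of its units plus $R(O\cup C)-R(O)$. Its utility is therefore at most
\begin{equation}\label{eq:coalition}
P_q-(\text{declared cost of outsiders' units})-(\text{true cost of its units})-R(O).
\end{equation}
By the definition of $R$, this is at most $R(O\cup\{j^*\})-R(O)$. The single bid $j^*$ earns exactly this amount, which is nonnegative. \qed
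\end{proof}

\section{Efficiency of the Core Mechanism}

\subsection{The Welfare Guarantee}

The proofs in this subsection assume truthful users. Of the purchase, they use only that it consists of the $q$ cheapest units for \emph{some} $q\le L$ maximizing $P_q-\sum_{t\le q}c_t$. This will matter for coalitions. The served users have total value at least $P_q$, so the welfare is never negative.

\begin{proposition}\label{prop:sampling}
Suppose every curve supports $\alpha\in[3/10,1]$. Then the sampling branch has expected welfare at least
\[
\Big(1-\frac{m+3}{K^4}\Big)\,\beta\,\lfloor\alpha K(K-1)\rfloor\cdot\OPT_{-T}.
\]
\end{proposition}

\begin{proof}
Let $\delta=1/K$. A user joins the sample with probability $a=(1-\delta)/(m+3-\delta)$, and $(1-\delta)a\ge\beta$. Among the $j$ highest users, let $A_j$ be the number in the sample and $B^g_j$ the number in group $g$.

For each $g$, the process $(1-\delta)^{B^g_j-A_j}$ is a martingale. The process $\exp(\delta((1-\delta)aj-A_j))$ is a supermartingale, because $1-a(1-e^{-\delta})\le e^{-a\delta(1-\delta)}$. These $m+3$ processes are nonnegative and start at $1$. By the maximal inequality, each reaches $e^{\delta\tau}\ge K^4$ with probability at most $K^{-4}$. So with probability at least $1-(m+3)/K^4$,
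\[
B^g_j\ge A_j-\tau\quad\text{and}\quad A_j\ge\beta j-\tau\qquad\text{for all $g$ and all $j\le n$.}
\]
Assume this event. By the first inequality, each group has at least $x$ members ahead of the $(x+\tau)$-th sample member, so the test passes. By the second, $A_{T+j}-\tau\ge\beta j$ whenever $T+j\le n$. Hence $|\{x:v_x>z\}|\ge\beta\,|\{i>T:f_i>z\}|$ for all $z\ge0$. If $d=0$, this gives $\OPT_{-T}=0$. Otherwise, integrating gives
\[
G(c)\ge\beta\sum_{i>T}(f_i-c)^+\qquad\text{for all }c\ge0 .
\]

Suppose $q$ proofs are bought, and put $c=\max\{r_{q+1},c_q\}$, where $c_0=0$. Optimality of $q$ gives $c_q\le r_q$ and $r_{q+1}\le c_{q+1}$. Thus $c$ lies in both $[r_{q+1},r_q]$ and $[c_q,c_{q+1}]$. By the test and Lemma~\ref{lem:round}, the served users have total value at least $V_q$. Using \eqref{eq:greedy}, and then $h\beta\le1$ and \eqref{eq:opt}, we get
\[
\SW\ge(V_q-qc)+\sum_{t\le q}(c-c_t)\ge hG(c)+\sum_t(c-c_t)^+\ge h\beta\,\OPT_{-T}.
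\]
Finally, $h\ge\lfloor\alpha K(K-1)\rfloor$ by Lemma~\ref{lem:greedy}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(b)]
Every curve supports $\alpha=\max\{3/10,\alpha^*-1/K\}$. For this $\alpha$, the factor in Proposition~\ref{prop:sampling} is $\alpha^*-O(1/K)$, while $T=O(K^3\log K)$. Taking $\lambda=0$ and $K=\Theta(1/\varepsilon)$ gives the second claim.

For the first, take $K=10$ and $\alpha=3/10$. Then $m=110$, $\tau=93$, $T=25949$ and $J=15$. The factor is $0.9887\cdot(0.81/113)\cdot27>1/6$. The top branch with size $w$ has welfare at least
\[
\max_{0\le q\le w}\sum_{t\le q}(f_{w+1}-c_t)\ge w(f_{w+1}-c_w)^+\ge\sum_{t=w}^{2w-1}(f_{t+1}-c_t)^+ .
\]
The $15$ values of $w$ cover the terms of $\OPT_{-1}=\sum_t(f_{t+1}-c_t)^+$ with $t<2^{15}$. The remaining terms have $t\ge T$, so their sum is at most $\OPT_{-T}$. Therefore
\[
\OPT_{-1}\le15\,\E[\SW\mid\text{top branch}]+6\,\E[\SW\mid\text{sampling branch}].
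\]
With $\lambda=5/7$, the right side is $21\,\E[\SW]$. \qed
\end{proof}

\subsection{Optimality}

The next proposition is Theorem~\ref{thm:main}(d).

\begin{proposition}\label{prop:optimal}
If an admissible mechanism guarantees $\E[\SW]\ge\alpha\OPT_{-T}$ on all single-prover markets for some fixed $T$, then $\alpha\le\alpha^*$.
\end{proposition}

\begin{proof}
Assume $\alpha>0$. Fix a curve $v$ and $n>Td$. Each of $n$ users independently draws a uniform index $x\in\{1,\dots,d\}$ and has value $v_x$. The prover has capacity $n$ and unit cost $c$. Let $\sigma_x$ and $t_x$ be a user's probability of service and expected payment given index $x$, averaged over the users. Put $\sigma_{d+1}=t_{d+1}=0$.

Truthfulness and IR for users imply that $\sigma_x$ is nonincreasing and that $t_x-t_{x+1}\le v_x(\sigma_x-\sigma_{x+1})$. So $y^c_x=\sigma_x-\sigma_{x+1}$ defines a plan of load at most $1$. Summing by parts, the expected number and value of served tasks are $\frac nd\size(y^c)$ and $\frac nd\val(y^c)$. The expected total user payment is at most $\frac nd\rev(y^c)$.

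Let $Q(c)=\size(y^c)$, and let $\frac ndU(c)$ be the prover's expected utility. Truthfulness gives $U(c)\ge U(c')+(c'-c)Q(c')$ for all $c,c'$. Hence $Q$ is nonincreasing and, by IR, $U(c)\ge\int_c^\infty Q$. BB gives $U(c)\le\prof_c(y^c)$. Finally,
\[
\E[\OPT_{-T}]\ge\tfrac ndG(c)-T(v_1-c)^+\ge(\tfrac nd-T)\,G(c).
\]
So $v$ supports $\alpha(1-Td/n)$. As $n$ is arbitrary, every curve supports every number below $\alpha$. \qed
\end{proof}

\begin{proposition}\label{prop:upper}
$\alpha^*\le6/(6+\pi^2)$.
\end{proposition}

\begin{proof}
Suppose every curve supports $\alpha>0$. For integers $k\ge2$ and $d>k^2$, let $v_x=\min\{1,k/x\}$ for $x\le k^2$, and $v_x=1/x$ for $k^2<x\le d$. For $z\in[1/k,1]$, at least $\lfloor k/z\rfloor\ge(k-1)/z$ entries are at least $z$. Thus $G(c)\ge(k-1)\ln(1/c)$ on $[1/k,1]$. By \eqref{eq:basic}, $Q(c)\ge\alpha G(c)/(1-c)$ for $c<1$. The plan $y^0$ for cost zero therefore satisfies
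\[
\rev(y^0)\ge\alpha(k-1)\int_{1/k}^1\frac{\ln(1/c)}{1-c}\,dc .
\]
Let $\theta=\sum_{x>k^2}y^0_x$. Then $\rev(y^0)\le k(1-\theta)+1$. Also $\alpha W_d\le\val(y^0)\le W_{k^2}+\theta W_d$, so $\theta\ge\alpha-W_{k^2}/W_d$. Let $d\to\infty$, so that $W_d\to\infty$. Then divide by $k$ and let $k\to\infty$. The integral tends to $\pi^2/6$, and we obtain $\alpha\pi^2/6\le1-\alpha$. \qed
\end{proof}

Together with Lemma~\ref{lem:threetenths}, this gives the bounds on $\alpha^*$ in Theorem~\ref{thm:main}.

\section{Implementing \tool in a ZKP Market}

\subsection{Misreporting Capacity and Prover Sybils}

Proposition~\ref{prop:pdsic} covers both attacks, even when the prover knows all other bids and the coins. There is thus no need to freeze capacity bids over several rounds, as proposed in~\cite{proofee}. Collateral is still needed against missing proofs.

\subsection{Collusion Among Provers}

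The next proposition completes Theorem~\ref{thm:main}(c).

\begin{proposition}\label{prop:cartel}
\tool is cartel neutral. If the users and outside provers are truthful, the bounds of Theorem~\ref{thm:main}(b) hold under every best response of a coalition of provers.
\end{proposition}

\begin{proof}
The merged bid is dominant by Proposition~\ref{prop:pdsic}. Merging preserves the pooled cost sequence. It therefore preserves $q$ for every profile of user bids, and hence the served users, their payments and the welfare. It also preserves the utility $R(B)-R(B\setminus\{j\})$ of each outside prover $j$.

The bound $R(O\cup\{j^*\})-R(O)$ on the coalition's utility holds for each outcome of the coins, and the merged bid always attains it. So every best response attains it with probability one. By \eqref{eq:coalition}, the purchase then maximizes $P_q$ minus the true cost. This is the only property of the purchase that the proof of Theorem~\ref{thm:main}(b) uses. \qed
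\end{proof}

Cartel neutrality concerns optimal deviations. The collusion resistance defined in~\cite{proofee} asks that no profitable deviation harm an outsider, even a suboptimal one. We do not claim that property.

\subsection{User Sybils and Collusion with Users}\label{sec:fake}

Wang et al.\ also ask that no prover can profit and harm another party by creating fake users, or by colluding with real ones. If the prover may misreport its cost at the same time, neither requirement is compatible with a capacity-independent welfare guarantee.

\begin{proposition}\label{prop:fake}
Suppose an admissible mechanism guarantees $\E[\SW]\ge\alpha\OPT_{-T}$ on all single-prover markets, for some $\alpha>0$ and fixed $T$. Then in some such market the prover can misreport its cost and add fake user bids so that its expected utility strictly rises and that of a real user strictly falls. The same holds for a coalition of the prover with real users of value zero, without fake identities.
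\end{proposition}

\parhead{Mitigation: hiding bids}
The defense in~\cite{proofee} is to seal the bids, so that fake user bids carry a risk of loss. It applies to \tool whenever $\lambda>0$. Suppose the highest fake bid is $b>0$. The hidden market may consist of one user of value $b/2$ and a rival prover with zero cost and ample capacity. The attacker then receives nothing as a prover, and pays at least $b/2$ in the top branch with $w=1$. Honest bidding would have given it utility zero.

\section{Conclusions and Future Work}

A budget-balanced ZKP market can elicit capacities and tolerate prover Sybils and cartels while keeping a constant fraction of the welfare available without its top user. This holds however large the provers are. Against a benchmark that omits a large fixed number of users, the ratio of \tool approaches the optimal constant $\alpha^*$.

\parhead{Future work}
We have not determined the value of $\alpha^*$ within $[0.3,0.379]$, and we have not optimized the constant $1/21$ or the number $T$ of omitted users. Unlike \proofee, our mechanism is randomized and charges different prices to different users, which may tempt a user to bid under several identities. We leave open whether a deterministic mechanism, or one that resists such users, can have a constant ratio.

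\begin{thebibliography}{99}
\bibitem{bnw} Bahrani, M., Neuder, M., Weinberg, S.M.: Adversarial procurement in blockchains. arXiv:2605.05559 (2026)
\bibitem{bm} Baron, D.P., Myerson, R.B.: Regulating a monopolist with unknown costs. Econometrica 50(4) (1982)
\bibitem{bcwwx} Bergemann, D., Cai, Y., Wang, K., Wu, J., Xu, R.: Second-best trade is half efficient in multidimensional markets. arXiv:2611.14489 (2026)
\bibitem{bhm} Bergemann, D., Heumann, T., Morris, S.: Procurement without priors: A simple mechanism and its notable performance. arXiv:2512.09129 (2025)
\bibitem{bd} Blumrosen, L., Dobzinski, S.: Reallocation mechanisms. In: EC (2014)
\bibitem{clarke} Clarke, E.H.: Multipart pricing of public goods. Public Choice 11 (1971)
\bibitem{dmsw} Deng, Y., Mao, J., Sivan, B., Wang, K.: Approximately efficient bilateral trade. In: STOC (2022)
\bibitem{ffhk} Feige, U., Flaxman, A., Hartline, J.D., Kleinberg, R.: On the competitive ratio of the random sampling auction. In: WINE (2005)
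\bibitem{gnr} Garimidi, P., Neuder, M., Roughgarden, T.: Beyond winner-take-all procurement auctions. arXiv:2603.27779 (2026)
\bibitem{ghksw} Goldberg, A.V., Hartline, J.D., Karlin, A.R., Saks, M., Wright, A.: Competitive auctions. Games and Economic Behavior 55(2) (2006)
\bibitem{groves} Groves, T.: Incentives in teams. Econometrica 41(4) (1973)
\bibitem{huang} Huang, P., Scheller-Wolf, A., Sycara, K.: Design of a multi-unit double auction e-market. Computational Intelligence 18(4) (2002)
\bibitem{lqrw} Liu, Z., Qin, Y., Ren, Z., Wang, Z.: Second-best bilateral trade is $1/2$ efficient. arXiv:2606.03849 (2026)
\bibitem{loeb} Loeb, M., Magat, W.A.: A decentralized method for utility regulation. Journal of Law and Economics 22(2) (1979)
\bibitem{lm} Loertscher, S., Mezzetti, C.: A dominant strategy double clock auction with estimation-based t\^atonnement. Theoretical Economics 16(3) (2021)
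\bibitem{mcafee} McAfee, R.P.: A dominant strategy double auction. Journal of Economic Theory 56(2) (1992)
\bibitem{myerson} Myerson, R.B.: Optimal auction design. Mathematics of Operations Research 6(1) (1981)
\bibitem{muda} Segal-Halevi, E., Hassidim, A., Aumann, Y.: MUDA: A truthful multi-unit double-auction mechanism. In: AAAI (2018)
\bibitem{vickrey} Vickrey, W.: Counterspeculation, auctions, and competitive sealed tenders. Journal of Finance 16(1) (1961)
\bibitem{proofee} Wang, W., Zhou, L., Yaish, A., Zhang, F., Fisch, B., Livshits, B.: \proofee: A ZKP market mechanism. arXiv:2404.06495 (2024)
\bibitem{yokoo} Yokoo, M., Sakurai, Y., Matsubara, S.: The effect of false-name bids in combinatorial auctions: New fraud in internet auctions. Games and Economic Behavior 46(1) (2004)
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

Consider a run of $\Greedy(v,m,h)$ whose first $q\ge0$ steps have succeeded. Call a plan $y$ \emph{$(q,c)$-good} if
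\[
\load(y)\le m,\qquad\prof_c(y)\ge P_q-qc,\qquad\surp_c(y)\ge hG(c).
\]

\begin{lemma}\label{lem:progress}
Suppose the first $q\ge0$ steps have succeeded and $r_{q+1}>0$.
\begin{enumerate}
\item[(i)] For $0\le c<r_{q+1}$, no $(q,c)$-good plan has size exactly $q$.
\item[(ii)] If for each $0\le c<r_{q+1}$ some $(q,c)$-good plan has size at least $q+1$, then step $q+1$ succeeds.
\end{enumerate}
\end{lemma}

\begin{proof}
A $(q,c)$-good plan of size $q$ has revenue at least $P_q$, so its value is at most $V_q$. This gives $V_q-qc\ge hG(c)$, contradicting \eqref{eq:greedy}.

For (ii), let $c=r_{q+1}$. Plans of load at most $m$ form a compact set, so by taking a limit we find a $(q,c)$-good plan of size at least $q+1$. The plan $y^{(q)}$ is $(q,c)$-good and has size $q$. Some convex combination of the two is $(q,c)$-good and has size $q+1$. Its revenue is at least $P_q+c=P_{q+1}$ and its surplus at $c$ is at least $hG(c)$. So step $q+1$ succeeds. \qed
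\end{proof}

\subsection{Proof of Lemma~\ref{lem:greedy}}

Multiply the plans of Definition~\ref{def:support} by $K^2$, keeping the names $y^c$ and $Q(c)$. They now have load at most $K^2$, surplus at least $\alpha K^2G(c)$, and profit at least $\int_c^\infty Q$.

We prove the following by induction on $q\ge0$: if the first $q$ steps have succeeded, then for every $0\le c<r_{q+1}$ the plan $y^c$ is $(q,c)$-good and $Q(c)\ge q+1$. By Lemma~\ref{lem:progress}(ii), no step can then fail.

Fix $0\le c<r_{q+1}$. The induction hypothesis gives $Q(z)\ge|\{1\le t\le q:r_t>z\}|$ for all $z\ge0$. Hence $Q(c)\ge q$ and
\[
\prof_c(y^c)\ge\int_c^\infty Q\ge\sum_{t=1}^q(r_t-c)=P_q-qc .
\]
So $y^c$ is $(q,c)$-good. Write $Q=Q(c)$ and $\Delta=v_1-c>0$, and suppose that $Q<q+1$. By \eqref{eq:basic}, $Q\Delta\ge\alpha K^2G(c)\ge K\Delta$, so $Q\ge K$. By \eqref{eq:greedy},
\begin{equation}\label{eq:small}
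P_q-qc\le V_q-qc<hG(c)\le(1-1/K)\,Q\Delta .
\end{equation}
Consider the plan
\[
y'=(1-K/Q)\,y^c+(q-Q+K)\,e_1 .
\]
The coefficient of $e_1$ lies in $(K-1,K]$. So $y'$ has size $q$ and load at most $K^2+K$. The profit and the surplus of $e_1$ at cost $c$ both equal $\Delta$. Suppose one of these two functionals is at least $b$ on $y^c$, where $b\le(1-1/K)Q\Delta$. Then on $y'$ it is at least $b-Kb/Q+(K-1)\Delta\ge b$. By \eqref{eq:small}, this applies to the profit with $b=P_q-qc$ and to the surplus with $b=hG(c)$. Thus $y'$ is $(q,c)$-good and has size $q$, contradicting Lemma~\ref{lem:progress}(i). \qed

\subsection{Proof of Lemma~\ref{lem:threetenths}}

In this proof we take $m=10000$ and $h=3000$, and show that $\Greedy(v,m,h)$ succeeds. This suffices. Indeed, put $q(c)=|\{t\ge1:r_t>c\}|$ and $y^c=y^{(q(c))}/m$. These plans satisfy Definition~\ref{def:support} with $\alpha=3/10$, by \eqref{eq:greedy} and the identity $P_{q(c)}-c\,q(c)=\int_c^\infty q(z)\,dz$.

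We maintain the invariant
\begin{equation}\tag{$I_q$}
P_q-qc\le\tfrac23\,m\,\Pi(c)\qquad\text{for all }c\ge0,
\end{equation}
which is trivial for $q=0$.

\parhead{The invariant prevents failure}
Suppose the first $q$ steps have succeeded, $I_0,\dots,I_q$ hold, and $r_{q+1}>0$. For $0\le c<r_{q+1}$, let $x$ and $x'$ attain the maxima defining $G(c)$ and $\Pi(c)$. Both are positive, and $v_x\ge c$. The plan $he_x+(m-h)e_{x'}$ has surplus at least $hG(c)$ and profit at least $0.7m\Pi(c)$. It is therefore $(t,c)$-good for every $t\le q$. Its size is an integer, and by Lemma~\ref{lem:progress}(i) it is none of $0,\dots,q$. By Lemma~\ref{lem:progress}(ii), step $q+1$ succeeds.

\parhead{Normalization}
It remains to prove $I_q$, assuming that the first $q\ge1$ steps have succeeded and $I_0,\dots,I_{q-1}$ hold. Fix a cost $\bar c\ge0$. If $r_q\le\bar c$, the inequality at $\bar c$ follows from $I_{q-1}$. So assume $r_q>\bar c$, and let $M=\Pi(\bar c)\ge v_1-\bar c>0$. For $t\le q$ put
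\[
a_t=\frac{P_t-t\bar c}{hM},\qquad b_t=\frac{V_t-P_t}{hM},\qquad\delta_t=a_t-a_{t-1}=\frac{r_t-\bar c}{hM}.
\]
We must show that $a_q\le20/9$. The $\delta_t$ are nonincreasing and lie in $(0,1/h]$.

For $t<q$, continuity in \eqref{eq:greedy} gives $V_t-tr_{t+1}=hG(r_{t+1})$. Step $t+1$ succeeded, so $V_{t+1}-V_t\ge r_{t+1}$. Hence $0=b_0\le b_1\le\dots\le b_q$. We will bound the growth of $a_t$ relative to that of $b_t$.

\parhead{A dual inequality}
Fix $1\le t<q$ and write $a=a_t$ and $b=b_t$. Take an optimal dual solution of the linear program of step $t$. Write the multiplier of the revenue constraint as $(1-u)/u$ with $u\in(0,1]$, and that of the size constraint as $p/u$. Put
\[
H=\max_{0\le x\le d}\big(uW_x+(1-u)xv_x-px\big)\ge0 .
\]
Every plan of load at most $m$ satisfies $u\val+(1-u)\rev-p\size\le mH$. Therefore
\begin{equation}\label{eq:dual}
uV_s+(1-u)P_s\le sp+mH\qquad(0\le s\le q),
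\end{equation}
with equality at $s=t$ by strong duality. Comparing $s=t$ with $s=t+1$ and with $s=t-1$ gives
\begin{equation}\label{eq:price}
r_{t+1}\le p\le r_t+u\,hM\,(b_t-b_{t-1}).
\end{equation}
In particular, $p>\bar c$. Substituting the maximizers for $G(p)$ and $\Pi(p)$ into the definition of $H$ shows that $H\ge uG(p)$ and $H\ge\Pi(p)$.

Define $\phi$ by $P_t-tp=u\phi\,hM$. Equality in \eqref{eq:dual} then reads $mH=u(\phi+b)hM$, and we also have $t(p-\bar c)=(a-u\phi)hM$. By $I_t$ at cost $p$, we have $u\phi\,hM\le\frac23m\Pi(p)\le\frac23mH$. Together with $H\ge0$ and $p>\bar c$, these facts give
\begin{equation}\label{eq:phi}
-b\le\phi\le2b,\qquad u\phi\le a .
\end{equation}

Take $c\in(\bar c,r_{t+1})$ and put $z=(c-\bar c)/(p-\bar c)\in(0,1)$. For $s>\bar c$, at most $M/(s-\bar c)$ entries of $v$ exceed $s$. Thus $G(c)\le G(p)+M\ln(1/z)$. Moreover,
\[
V_t-tc=hM\big(a+b-z(a-u\phi)\big),\qquad hG(p)\le hH/u=0.3(\phi+b)\,hM .
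\]
The inequality $V_t-tc<hG(c)$ of \eqref{eq:greedy} now yields
\[
(1-z)a+0.7b-0.3\phi+zu\phi\le\ln(1/z).
\]
Put $\zeta=z/(1-z)$, $\rho=u\zeta$ and $\psi(\zeta)=(1+\zeta)\ln(1+1/\zeta)$. The function $\psi$ is decreasing. Dividing by $1-z$ gives
\begin{equation}\label{eq:key}
a+(1+\zeta)(0.7b-0.3\phi)+\rho\phi\le\psi(\zeta).
\end{equation}

\parhead{The rate of growth}
Call $t$ \emph{high} if $a_t\ge1.4$. The left side of \eqref{eq:key} is at least $a$. For $\phi\ge0$ this follows from $\phi\le2b$, and for $\phi<0$ from $b\ge|\phi|$ and $\rho\le\zeta$. Since $\psi(1)=2\ln2<1.4$, a high $t$ has $\zeta<1$ for every choice of $c$. We may then let $c\to r_{t+1}$. From now on, for high $t$, we use \eqref{eq:key} with
\[
\zeta=\frac{r_{t+1}-\bar c}{p-r_{t+1}}\in(0,1],\qquad\rho=u\zeta\le1 .
\]
By \eqref{eq:price},
\[
\delta_{t+1}\le\zeta\big(u(b_t-b_{t-1})+\delta_t-\delta_{t+1}\big)\le\rho(b_t-b_{t-1})+\delta_t-\delta_{t+1}.
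\]
For $0\le t<q$ put $A_t=a_t+2\delta_{t+1}$. Then $a_{t+1}\le A_t\le a_t+0.001$, and the last display says that
\begin{equation}\label{eq:rate}
A_t-A_{t-1}\le\rho\,(b_t-b_{t-1})\qquad\text{for high }t .
\end{equation}

We need two bounds on $\rho$. Since $0.7b-0.3\phi\ge0$, inequality \eqref{eq:key} remains true when $\zeta$ is replaced by a smaller positive number and $\rho$ is kept fixed. Replacing $\zeta$ by $\rho$ gives
\begin{equation}\label{eq:keyrho}
a+(1+\rho)(0.7b-0.3\phi)+\rho\phi\le\psi(\rho).
\end{equation}
The left side is linear in $\phi\in[-b,2b]$. Its values at the endpoints give the first bound:
\begin{equation}\label{eq:first}
a+\min\{1,\ 0.1+2.1\rho\}\,b\le\psi(\rho).
\end{equation}
The second bound is
\begin{equation}\label{eq:second}
\rho\le g(b):=0.194\,\frac{e^{-b/10}}{b}\qquad\text{if }a\ge1.89\text{ and }b\ge1.2 .
\end{equation}
To prove it, note that $a\le20/9\le2b$ by $I_t$. Also $\rho\le3/7$ by \eqref{eq:first}, because $\psi(3/7)<1.73$. If $\phi\ge a$, replace $\zeta$ in \eqref{eq:key} by $\sigma=\rho\phi/a$, which is at most $\zeta$ by \eqref{eq:phi}. After division by $1+\sigma$ we get
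\[
a+0.7b-0.3\phi\le\ln(1+1/\sigma).
\]
If $\phi<a$, raise $\phi$ to $a$ in \eqref{eq:keyrho}. This is allowed because its coefficient $0.7\rho-0.3$ is nonpositive, and it gives the same inequality with $\phi=a$ and $\sigma=\rho$. In both cases, for some $\phi\in[a,2b]$,
\[
\rho\le\frac{a/\phi}{e^{a+0.7b-0.3\phi}-1}\le\frac{a}{e^a-1}\cdot e^{-0.7b}\cdot\frac{e^{0.3\phi}}{\phi}.
\]
For $a\ge1.89$, the first factor is at most $0.337$. The function $e^{0.3\phi}/\phi$ decreases up to $\phi=10/3$ and increases afterwards. Its minimum is $0.3e>0.815$, and its value at $1.89$ is less than $0.933<1.15\cdot0.815$. So on $[1.89,2b]$ it is at most $1.15\,e^{0.6b}/(2b)$. Since $0.337\cdot1.15/2<0.194$, this proves \eqref{eq:second}.

\parhead{Summing up}
We claim that for all $0\le t<q$,
\[
A_t-b_t\le1.41,\qquad A_t-\tfrac12b_t\le1.47,\qquad A_t-\tfrac14b_t\le1.591 .
\]
All three hold when $a_t<1.4$, and in particular at $t=0$. By \eqref{eq:rate}, the quantity $A_t-\kappa b_t$ can increase at a high $t$ only if $\rho>\kappa$. It therefore suffices to check each bound at such $t$.
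\begin{itemize}
\item For $\kappa=1$ there is no such $t$.
\item If $\rho>1/2$, then \eqref{eq:first} gives $A_t+b_t\le\psi(1/2)+0.001\le1.65$. Hence
\[
A_t-\tfrac12b_t=\tfrac34(A_t-b_t)+\tfrac14(A_t+b_t)\le1.47 .
\]
\item If $\rho>1/4$, then \eqref{eq:first} gives $A_t+\frac58b_t\le\psi(1/4)+0.001\le2.013$. Hence
\[
A_t-\tfrac14b_t=\tfrac79\big(A_t-\tfrac12b_t\big)+\tfrac29\big(A_t+\tfrac58b_t\big)\le1.591 .
\]
\end{itemize}

Now let $\Gamma(b)=1.591+b/4$ for $b\le1.2$, and $\Gamma(b)=1.891+\int_{1.2}^bg$ for $b\ge1.2$. This function is concave, because $g$ decreases and $g(1.2)<1/4$. We show by induction that $A_t\le\Gamma(b_t)$ for $0\le t<q$. If $b_t\le1.2$, this is the third bound above. If $b_t>1.2$ and $a_t<1.89$, then $A_t\le1.891\le\Gamma(b_t)$. Otherwise \eqref{eq:rate}, \eqref{eq:second} and concavity give
\[
A_t-A_{t-1}\le g(b_t)(b_t-b_{t-1})\le\Gamma(b_t)-\Gamma(b_{t-1}).
\]
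The exponential integral satisfies $\int_x^\infty e^{-s}\,ds/s\le\ln(1/x)-\gamma+x$, where $\gamma>0.577$ is Euler's constant. At $x=0.12$ this is less than $1.67$. We conclude that
\[
a_q\le A_{q-1}\le1.891+0.194\cdot1.67<2.215<20/9 .
\]
This proves $I_q$ and completes the induction. \qed

\subsection{Proof of Proposition~\ref{prop:fake}}

Let $n=T+1$ and $k=n(n+1)+1$, and write $[k]=\{1,\dots,k\}$. Fix disjoint sets $X$ and $Y$ of $n$ user identities each. For $\ell\in[k]^X$, $i\in Y$ and $V\ge1$, let $\mathcal M(\ell,i,V)$ be the following market. The users in $X$ have values $\ell$, user $i$ has value $V$, and the prover has capacity $2n$ and cost $0$. All utilities and payments below are expectations.

\parhead{The honest prover earns little}
Fix $\ell$ and $i$. Let $\sigma(V)$ and $t(V)$ be the probability of service and the payment of user $i$. Truthfulness makes $\sigma$ nondecreasing, so it converges as $V\to\infty$. Truthfulness and IR give $V\sigma(V)-t(V)\ge(V-\sqrt V)\sigma(\sqrt V)$, and hence $t(V)\le o(V)$. By BB and IR, the prover's utility is at most $nk+t(V)$. There are finitely many pairs $(\ell,i)$. So for some $V_0>k$, this utility is less than $\alpha V/n-1$ for all $V\ge V_0$ and all $(\ell,i)$.

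\parhead{Some user has something to lose}
In $\mathcal M(\ell,i,V)$ we have $\OPT_{-T}>0$, so some user in $X\cup\{i\}$ is served with positive probability. A user who is served with positive probability at one value has positive utility at every higher value. So, given the other bids, there is at most one value at which it has a positive probability of service and zero utility.

Draw $(\ell,V)$ uniformly from $[k]^X\times(V_0+[k])$. For each of the $n(n+1)$ choices of $i$ and of a user in $X\cup\{i\}$, that user has this exceptional value with probability at most $1/k$. By a union bound, we can fix $(\ell,V)$ and $\eta\in(0,1)$ such that, for every $i\in Y$, some user in $X\cup\{i\}$ has utility greater than $\eta$ in $\mathcal M(\ell,i,V)$.

\parhead{The attack}
Let $\delta=\eta/n$. Consider the profile $\mathcal M'$ in which $X$ bids $\ell$, all of $Y$ bid $V$, and the prover bids capacity $2n$ and cost $V-\delta>k$. Viewed as a truthful profile, it has $\OPT=\eta$ and $\OPT_{-T}=\delta$. Only users in $Y$ add to its welfare, and each adds $\delta$. Their probabilities of service $\sigma_j$ therefore sum to at least $\alpha$. Choose $i\in Y$ with $\sigma_i\ge\alpha/n$. By IR and BB, every user has utility at most $\eta$ in $\mathcal M'$.

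In $\mathcal M(\ell,i,V)$, the prover can produce $\mathcal M'$ by reporting cost $V-\delta$ and bidding $V$ under the identities $Y\setminus\{i\}$. By IR in $\mathcal M'$, it receives at least $(V-\delta)\sum_{j\in Y}\sigma_j$ and pays at most $V\sum_{j\in Y\setminus\{i\}}\sigma_j$. Its true cost is zero, so its utility is at least $V\sigma_i-n\delta\ge\alpha V/n-1$. The prover strictly gains, while some real user's utility falls from above $\eta$ to at most $\eta$.

For collusion, include $Y\setminus\{i\}$ in $\mathcal M(\ell,i,V)$ as real users of value zero who join the prover's coalition. By BB, the coalition's honest utility is still at most the total payment of $X\cup\{i\}$. The rest of the argument is unchanged. \qed

\end{document}
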